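# The exact price of a ground truth for multi-class uncertainty concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertainty metric is interpretable when its maximizers rank inputs according to some ground truth, that is, a fixed function of the predicted and true label probabilities. Pignet, Regniez and Klein proved that their UQ-C-index has one in binary classification. This paper asks how close any ground truth can come to maximizing this metric when there are more classes. We compute the minimax regret exactly when each input has at most $k$ plausible labels among $K>k$ classes, and we give an optimal rule. The regret is $1/4$ for $k=2$ and tends doubly exponentially fast to $1/2$, which is the regret of a constant score. With ten classes, no ground truth improves on a constant by $10^{-12}$ in the worst case. We also show that the binary theory survives exactly when the Bayes label is guaranteed probability at least $1/\sqrt2$, and that the regret is still $1/2-\Theta(1/K)$ for perfect models.

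## 1 INTRODUCTION

Uncertainty quantification (UQ) methods are often judged by how well a score $s(\mathbf x)$ ranks predictions from safest to riskiest. True uncertainty is never observed, so the judgment rests on metrics computed from labeled test points. Pignet et al. (2025) regard such a metric as legitimate when it is maximized by an interpretable ground truth.

Let $(X,Y)$ be an input-label pair with $Y\in\{1,\dots,K\}$, and let $\Sigma_K$ be the probability simplex. Write $\boldsymbol\pi(\mathbf x)\in\Sigma_K$ for the law of $Y$ given $X=\mathbf x$, and $\hat{\boldsymbol\pi}(\mathbf x)\in\Sigma_K$ for the output of a model. The *gap* of label $y$ is $1-\hat\pi_y(\mathbf x)$, and the observed gap is $\Delta=1-\hat\pi_Y(X)$.

A *task* is a law of $(X,Y)$ together with a model, such that $\Delta$ has no atom. For $K=2$ this is the assumption of Pignet et al. With primes denoting an independent copy and $S=s(X)$, their UQ-C-index is

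$$C(s)=P(S<S'\mid\Delta<\Delta')+\tfrac12P(S=S'\mid\Delta<\Delta'),$$

where we give tied scores the usual half credit. For $K=2$, they prove that $C$ is maximized on every task by the gap of the Bayes label,

$$\varphi(\mathbf x)=1-\hat\pi_{\hat y_{\rm bay}}(\mathbf x),\qquad \hat y_{\rm bay}=\arg\max_y\pi_y(\mathbf x).$$

These definitions make sense for every $K$. Given $\mathbf x$, however, $\Delta$ is the roll of a loaded die, and dice can beat one another in cycles. One should therefore expect only an approximate ground truth. How good can the approximation be?

Call any Borel map $T:\Sigma_K^2\to\mathbb R$ a *candidate* ground truth, and identify it with the score $T(\hat{\boldsymbol\pi}(\mathbf x),\boldsymbol\pi(\mathbf x))$. Examples are $\varphi$, the misclassification probability, expected losses, entropies and divergences. We assume no continuity, symmetry or monotonicity. For a class $\mathcal P$ of tasks, define

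$$\operatorname{Reg}(s)=\sup_{s'}C(s')-C(s),\qquad R(\mathcal P)=\inf_T\ \sup_{\text{tasks in }\mathcal P}\operatorname{Reg}(T).$$

We call $R(\mathcal P)$ the *price of a ground truth*. A constant score has $C=1/2$, so the price never exceeds $1/2$. The theorem of Pignet et al. gives price $0$ for two classes.

This paper makes four contributions.

- We give an exact formula for the price with $k<K$ plausible labels per input, and a candidate that attains it.
- We show that this price tends to $1/2$ at a doubly exponential rate. The same values govern the C-index for real-valued outcomes.
- We prove that $\varphi$ is minimax optimal when the Bayes label has probability at least $\tau\ge1/2$, with price exactly $(1/2-\tau^2)_+$.
- We determine the rate at which the price tends to $1/2$ when $\hat{\boldsymbol\pi}=\boldsymbol\pi$.

### 1.1 Scope

**The results are worst-case and at population level.** The hard task depends on the candidate, and we make no claim about any particular dataset.

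**The results concern the direct multi-class metric.** They do not apply to UQ-AUC, or to the one-versus-rest reductions that Pignet et al. mention.

**One case is only bracketed.** When all $K$ labels may be plausible at once, we locate the price between two consecutive terms of our formula but do not compute it exactly.

## 2 HOW CLOSE A GROUND TRUTH CAN GET TO MAXIMIZING THE UQ-C-INDEX

This section first computes the price. It then examines whether low label noise or a perfect model removes it.

### 2.1 The best candidate and its regret

A label is *plausible* at $\mathbf x$ if $\pi_y(\mathbf x)>0$. Let $\mathcal P_{K,k}$ be the class of $K$-class tasks with at most $k$ plausible labels at every input. For $w,\theta\in\Sigma_k$, put $a_j=w_j+\dots+w_k$ and $b_j=w_1+\dots+w_j$, and define

$$L(w,\theta)=\sum_{i,j=1}^k\theta_i\theta_j\big(1-2a_{\max(i,j)}b_{\min(i,j)}\big)_+,\qquad \rho_k=\min_{w}\max_{\theta}L(w,\theta).\tag{1}$$

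Each $w$ also defines a candidate $T_w$. Sort the plausible labels by increasing gap, and let $G_j$ be the total true probability of the first $j$. Then $T_w$ is the gap of the $j$-th label, for the first $j\ge1$ such that $G_j\ge b_j$. It is a quantile of the gap whose level varies with the position of the label.

**Theorem 2.1 (Price of a ground truth).** *For $1\le k<K$,*

$$R(\mathcal P_{K,k})=\rho_k,$$

*and this value is attained by $T_w$ for any minimizer $w$ in (1). For unrestricted $K$-class tasks, $\rho_{K-1}\le R(\mathcal P_{K,K})\le\rho_K$.*

The proof is in Appendix B. The lower bound combines two tools. By Ramsey's theorem, on a suitable family of inputs, any useful candidate ranks by the gap of a single label whose position depends only on $\boldsymbol\pi$. By Sperner's lemma, all $k$ positions are used near some $\boldsymbol\pi$. A task concentrated there realizes (1).

**Theorem 2.2 (Size of the price).** *The sequence $\rho_k$ is nondecreasing, with*

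$$\rho_1=0,\qquad\rho_2=\tfrac14,\qquad0.4375\le\rho_3\le0.4385,\qquad\rho_9>\tfrac12-10^{-12}.$$

*For every $m\ge1$,*

$$2^{-3\cdot2^m}\le\tfrac12-\rho_{2m}\le2\cdot2^{-2^m}.$$

See Appendix C. Thus the price jumps from $0$ with two classes to at least $1/4$ with three. Some candidate always has a better guarantee than the constant score, but from ten classes on its advantage is below $10^{-12}$.

The argument also applies when $\Delta$ is replaced by any real outcome with an atomless marginal law, such as an uncensored survival time. Candidates are then Borel functionals of the conditional law of the outcome.

**Corollary 2.3.** *For real outcomes whose conditional laws have at most $k$ support points, the price is $\rho_k$. For arbitrary conditional laws it is exactly $1/2$, even if they are required to have densities.*

### 2.2 Checking when $\varphi$ remains legitimate

Let $\mathcal N_{K,\tau}$ be the class of $K$-class tasks with $\max_y\pi_y\ge\tau$ at every input. Write

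$$\kappa(s;\varphi)=E\big[\operatorname{sgn}(S-S')\operatorname{sgn}(\varphi(X)-\varphi(X'))\big]$$

for the Kendall correlation between $s$ and $\varphi$.

**Theorem 2.4 (Noise threshold).** *Let $K\ge3$.*

1. *For $\tau\in[1/2,1]$, we have $R(\mathcal N_{K,\tau})=(1/2-\tau^2)_+$, and $\varphi$ attains this value.*
2. *For $\tau>1/\sqrt2$, every score on every task in $\mathcal N_{K,\tau}$ satisfies*
$$(\tau^2-\tfrac12)\big(1-\kappa(s;\varphi)\big)\le\operatorname{Reg}(s)\le\tfrac12\big(1-\kappa(s;\varphi)\big).$$
3. *For $2\le k<K$, the worst-case regret of $\varphi$ on $\mathcal P_{K,k}$ is $1-1/k-1/k^2$.*

See Appendix D. Above $1/\sqrt2$, the maximizers of $C$ are exactly the scores that rank inputs as $\varphi$ does, whatever the number of classes. Below this threshold, no candidate maximizes $C$ on all tasks. With three plausible labels, the worst-case regret of $\varphi$ is $5/9$, which exceeds that of a constant.

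### 2.3 Checking whether a perfect model helps

Let $\mathcal I_K$ be the class of $K$-class tasks with $\hat{\boldsymbol\pi}=\boldsymbol\pi$. A candidate is then any measure of aleatoric uncertainty.

**Theorem 2.5 (Perfect models).** *For $K\ge4$,*

$$1-\frac{K^2}{2(K-1)^2}\le R(\mathcal I_K)\le\frac12-\frac1{4K}.$$

*The upper bound holds for the lower conditional median of $\Delta$. In particular, $R(\mathcal I_K)=1/2-\Theta(1/K)$.*

See Appendix E. Removing epistemic uncertainty slows the convergence but leaves the limit unchanged.

## 3 RELATED WORK

Clémençon et al. (2008) describe optimal pairwise ranking rules, and Clémençon and Achab (2017) study optimal scores for continuous labels. Calauzènes and Usunier (2020) characterize the ranking losses for which sorting by an expected utility is optimal. These works concern exact optimality.

The closest work besides Pignet et al. is that of Nowak-Vila et al. (2023). They identify survival models in which the C-index has an optimal risk ordering. They also show that cycles can occur, in which case the maximizer depends on the law of $X$. Theorem 2.1 and Corollary 2.3 give the exact cost of ignoring that dependence, over all functionals at once. Sonabend et al. (2022) compare ways of reducing a survival distribution to a risk score. By Corollary 2.3, no fixed reduction has a better worst-case regret than a constant.

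Cycles of independent random variables are classical. The weakest link in a cycle wins with probability at most $3/4$, and this constant is sharp (Usiskin, 1964; Trybuła, 1965). The product bound behind Lemma A.1 is the familiar median argument for this fact. A cycle forces only one misranked pair, whereas our lower bounds force errors on a large fraction of all pairs in a population.

Using Ramsey's theorem to make an arbitrary rule order-invariant is a standard device (Yao, 1981; Moran et al., 1985). It is also known that order-invariant orderings of tuples have a dominant coordinate. This appears in canonical ordering theorems (Leeb; see Nešetřil et al., 1982), as positional dictatorship in social choice (Gevers, 1979; Roberts, 1980), and in Bojańczyk et al. (2019, Lemma 14). Steps 2 to 4 of Lemma A.2 adapt this idea to ties and to several weight vectors. To our knowledge, its combination with Sperner's lemma, the rules $T_w$ and the minimax values are new.

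### 3.1 Comparison with scores that are not ground truths

A candidate is deterministic and looks at one input at a time. Both restrictions matter, as the following consequence of standard facts shows (Appendix F).

**Lemma 3.1.** *Let $F$ be the marginal distribution function of $\Delta$. On every task, the score $E[F(\Delta)\mid X=\mathbf x]$ has regret at most $1/3$. The randomized score given by the gap of a fresh label drawn from $\boldsymbol\pi(\mathbf x)$ has regret at most $1/8$.*

For $K\ge3$, one extra annotation therefore has a better worst-case guarantee than any fixed function of the prediction and the entire label distribution.

## 4 WORKED EXAMPLES

Two closed-form examples illustrate the mechanisms.

**A three-class cycle.** Consider the following inputs.

| Input | $\hat{\boldsymbol\pi}$ | $\boldsymbol\pi$ | $\varphi$ |
|---|---|---|---|
| A | (0.30, 0.60, 0.10) | (0.6, 0.4, 0) | 0.70 |
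| B | (0.35, 0.33, 0.32) | (1, 0, 0) | 0.65 |
| C | (0.40, 0.10, 0.50) | (0.6, 0.4, 0) | 0.60 |

The observed gap at A exceeds that at B with probability $0.6$, and the same holds for B against C. Yet A exceeds C only when both receive their Bayes label, which has probability $0.6^2=0.36$. This square is the origin of the threshold $1/\sqrt2$.

**Entropy under a perfect model.** Let $X$ be uniform on $(1/K,1/K+\varepsilon)$, and let

$$\hat{\boldsymbol\pi}(x)=\boldsymbol\pi(x)=\Big(x,\tfrac{1-x}{K-1},\dots,\tfrac{1-x}{K-1}\Big).$$

Both entropy and $\varphi$ decrease with $x$. For $x>x'$, we have $\Delta<\Delta'$ if and only if $Y=1$. Both scores therefore have UQ-C-index at most $1/K+\varepsilon$, while their negatives reach at least $1-1/K-\varepsilon$.

## 5 CONCLUSION

The UQ-C-index is tied to a ground truth for two classes, and for any number of classes when the Bayes label always has probability at least $1/\sqrt2$. Without such an assumption, even the best candidate has a guarantee that quickly approaches that of a constant. Reading a multi-class UQ-C-index as agreement with a notion of uncertainty therefore requires an assumption on the task, and Theorem 2.4 supplies a sharp one. The exact value of $R(\mathcal P_{K,K})$ for $K\ge3$ remains open.

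---

# Supplementary Materials

## A INTERMEDIATE RESULTS

Let $M(\mathbf x,\mathbf x')=2P(\Delta>\Delta'\mid X=\mathbf x,X'=\mathbf x')-1$. Since $\Delta$ has no atom, $M$ is almost surely antisymmetric, and

$$C(s)=\tfrac12+\tfrac12E\big[\operatorname{sgn}(S-S')\,M(X,X')\big].\tag{2}$$

### A.1 An upper bound on regret

**Lemma A.1.** *Suppose that $s(\mathbf x)$ is always the gap of a plausible label. Let $a,b$ be nonnegative functions with $P(\Delta\ge s(\mathbf x)\mid\mathbf x)\ge a(\mathbf x)$ and $P(\Delta\le s(\mathbf x)\mid\mathbf x)\ge b(\mathbf x)$. Then $S$ has no atom, and*

$$\operatorname{Reg}(s)\le E\big(1-2\min\{a(X)b(X'),\,a(X')b(X)\}\big)_+.$$

*Proof.* We have $P(\Delta=S\mid X)>0$, so an atom of $S$ would be an atom of $\Delta$. Hence $S\ne S'$ almost surely, and (2) gives

$$\operatorname{Reg}(s)\le\tfrac12E\big[|M|-\operatorname{sgn}(S-S')M\big]=E\big(-\operatorname{sgn}(S-S')M\big)_+.$$

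If $s(\mathbf x)>s(\mathbf x')$, the events $\Delta\ge s(\mathbf x)$ and $\Delta'\le s(\mathbf x')$ together force $\Delta>\Delta'$. So $M(\mathbf x,\mathbf x')\ge2a(\mathbf x)b(\mathbf x')-1$. The other case is symmetric. ∎

### A.2 A lower bound on regret

Fix an open interval $I$ and a finite set $W\subset\Sigma_k$. Let $Z=\{z\in I^k:z_1<\dots<z_k\}$. A *die* is a pair $d=(w,z)\in W\times Z$, and it shows face $z_j$ with probability $w_j$.

A *population* is a law on dice under which $z$ has a density. Taking the die as input and its roll as $\Delta$ defines $C$, $M$ and $\operatorname{Reg}$. For a map $J:W\to\{1,\dots,k\}$, write

$$a(w)=\sum_{l\ge J(w)}w_l,\qquad b(w)=\sum_{l\le J(w)}w_l.$$

**Lemma A.2.** *Let $f:W\times Z\to\mathbb R$ be Borel, and let $r$ be the supremum of $\operatorname{Reg}(f)$ over populations. If $r<1/2$, there is a map $J$ such that, for all $w^1,\dots,w^q\in W$ and $\theta\in\Sigma_q$,*

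$$r\ge\sum_i\theta_i^2\big(1-2a(w^i)b(w^i)\big)_++2\sum_{i>j}\theta_i\theta_j\big(1-2a(w^i)b(w^j)\big).\tag{3}$$

*Moreover, $w_{J(w)}>0$ for every $w\in W$.*

*If $f(w,z)=z_{J(w)}$ for a given map $J$, then (3) holds with no condition on $r$.*

*Proof.* **Step 1: from finite families to populations.** Let $D$ be the countable set of values that some $f(w,\cdot)$ takes on a set of positive Lebesgue measure. A *cell* is a set

$$\{w\}\times\{z\in Z\cap B:f(w,z)\in A\},$$

where $B$ is an open rational box, and $A$ is either an open rational interval or a singleton in $D$. There are countably many cells.

Draw $u_1<u_2<\cdots$ independently and uniformly from successive disjoint subintervals of $I$, and let $U=\{u_1,u_2,\dots\}$. Each $k$-tuple of these points has a density, and disjoint tuples are independent. Almost surely, therefore:

- (i) no die with faces in $U$ lies in a cell of measure zero;
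- (ii) if two dice with disjoint faces in $U$ have the same value of $f$, this value lies in $D$.

For (ii), condition on the first die and use the definition of $D$. Fix a set $U$ with both properties.

Let $d_1,\dots,d_n$ have $nk$ distinct faces in $U$. Choose cells $E_i\ni d_i$ whose boxes have $nk$ pairwise disjoint sides. Take $A_i=\{f(d_i)\}$ if $f(d_i)\in D$. By (ii), each remaining $A_i$ can be taken to be an interval disjoint from every other $A_j$. By (i), every $E_i$ has positive measure. For $i\ne j$, both $M$ and the sign of the difference of $f$ are constant on $E_i\times E_j$.

Consider the population that picks $i$ uniformly and then a uniform die in $E_i$. Compare $f$ with the score equal to a constant $v_i$ on $E_i$. Two draws fall in the same cell with probability $1/n$, so (2) gives

$$r\ge\frac1{n^2}\sum_{i>j}\big[\operatorname{sgn}(v_i-v_j)-\operatorname{sgn}(f(d_i)-f(d_j))\big]M(d_i,d_j)-\frac1{2n}.\tag{4}$$

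**Step 2: order invariance.** Color each $2k$-subset of $U$ by the table of signs of $f(w,z)-f(w',z')$. The table is indexed by $w,w'\in W$ and by the ways of splitting the $2k$ positions between $z$ and $z'$.

Ramsey's theorem states that a finite coloring of the $2k$-subsets of an infinite set is constant on the $2k$-subsets of some infinite subset $H$. For two dice with disjoint faces in $H$, the comparison by $f$ then depends only on their weights and on how their faces interleave. From now on all faces lie in $H$.

**Step 3: separated dice.** Write $d\gg d'$ when every face of $d$ exceeds every face of $d'$, so that $M(d,d')=1$. We claim that $d\gg d'$ implies $f(d)>f(d')$.

Suppose this fails for two dice with the same weights $w$. By Step 2 it fails for all such pairs. Apply (4) to dice $d_n\gg\dots\gg d_1$ with weights $w$, and to $v_i=i$. Every bracket is at least $1$, so letting $n\to\infty$ gives $r\ge1/2$, a contradiction.

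Suppose now that it fails with weights $w$ above and $w'\ne w$ below. Given such $d\gg d'$, choose $e\gg d$ with weights $w$. Then $f(d)<f(e)\le f(d')$, so the failure is strict. Take $d_n\gg\dots\gg d_1$ with $n$ even, with weights $w'$ on the lower half and $w$ on the upper half, and put $v_i=i$. In (4), $n^2/4$ brackets equal $2$ and the others vanish. This again gives $r\ge1/2$.

**Step 4: a dominant face.** Let $H'$ consist of every $(2k+1)$-th element of $H$, and fix $w^0\in W$. Let $d=(w,z)$ have faces in $H'$, and put $z_0=-\infty$ and $z_{k+1}=+\infty$. A *probe in position* $g\in\{0,\dots,k\}$ is a die with weights $w^0$ and all faces in $H\cap(z_g,z_{g+1})$.

The sign of $f(d)-f(\text{probe})$ depends only on $w$ and $g$. By Step 3 it is positive for $g=0$ and negative for $g=k$. Let $J(w)\in\{1,\dots,k\}$ be the least $g$ for which it is not positive, and call $z_{J(w)}$ the *pivot* of $d$.

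Let $d=(w,z)$ and $d'=(w',z')$ have faces in $H'$, and suppose that $d$ has the larger pivot. Form a probe $e$ from the $k$ elements of $H$ just below the pivot of $d$. Form a probe $e'$ from the $k$ elements just above the pivot of $d'$. Then $e$ is in position $J(w)-1$ for $d$, the probe $e'$ is in position $J(w')$ for $d'$, and $e\gg e'$. Hence

$$f(d)>f(e)>f(e')\ge f(d').$$

So $f$ ranks these dice by their pivots.

**Step 5: the hard family.** Split $1,\dots,n$ into $q$ consecutive blocks. Block $h$ has size $\theta_hn+O(1)$, and its dice have weights $w^h$. Assign $nk$ points of $H'$, in increasing order, to:

1. the faces below the pivot of $d_n$, then those of $d_{n-1}$, and so on down to $d_1$;
2. the pivots of $d_1,\dots,d_n$;
3. the faces above the pivot of $d_n$, then those of $d_{n-1}$, and so on down to $d_1$.

By Step 4, $f(d_1)<\dots<f(d_n)$. For $i>j$, die $d_i$ beats $d_j$ exactly when $d_i$ shows at least its pivot and $d_j$ shows at most its pivot. If their weights are $w$ and $w'$, then $M(d_i,d_j)=2a(w)b(w')-1$.

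Choose $v$ to reverse the order of the blocks, and to reverse the order inside block $h$ exactly when $2a(w^h)b(w^h)<1$. Each reversed pair contributes $-2M(d_i,d_j)$ to the sum in (4), and the other pairs contribute $0$. Letting $n\to\infty$ gives (3).

If $w_{J(w)}=0$, then $a(w)+b(w)=1$, so $a(w)b(w)\le1/4$. Then (3) with $q=1$ gives $r\ge1/2$, a contradiction.

Finally, when $f(w,z)=z_{J(w)}$, the conclusion of Step 4 holds by definition. Steps 1 and 5, with $H'=U$, then prove (3). ∎

### A.3 From populations to tasks

Let $k<K$ and $I=(1-1/k,1)$. Given a population, take the die $(w,z)$ as input and set

$$\boldsymbol\pi=(w,0,\dots,0),\qquad\hat\pi_j=1-z_j\quad(j\le k).\tag{5}$$

These $k$ predicted probabilities sum to less than $1$. Spread the remainder evenly over the other classes. The result is a task in $\mathcal P_{K,k}$ whose observed gap is the roll of the die.

Any candidate $T$ induces a Borel function $f(w,z)=T(\hat{\boldsymbol\pi},\boldsymbol\pi)$. Its worst-case regret on these tasks is the number $r$ of Lemma A.2.

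## B PROOFS OF THEOREM 2.1 AND COROLLARY 2.3

**Upper bound.** Let $k\le K$ and consider a task in $\mathcal P_{K,k}$. The index $j=j(\mathbf x)$ selected by $T_w$ exists, because the last $G_j$ equals $1$. With $G_0=b_0=0$, it satisfies $G_j\ge b_j$ and $G_{j-1}\le b_{j-1}$. Therefore

$$P(\Delta\le T_w\mid\mathbf x)\ge b_j,\qquad P(\Delta\ge T_w\mid\mathbf x)\ge1-b_{j-1}=a_j.$$

Since $a_j$ is nonincreasing and $b_j$ is nondecreasing, $\min(a_ib_j,a_jb_i)=a_{\max(i,j)}b_{\min(i,j)}$. Lemma A.1 gives $\operatorname{Reg}(T_w)\le L(w,\theta)$, where $\theta$ is the law of $j(X)$. For a minimizer $w$ in (1), this is at most $\rho_k$.

**Lower bound.** Clearly $\rho_1=0$, so let $2\le k<K$. The choice $w=(\frac12,0,\dots,0,\frac12)$ shows that $\rho_k\le1/2$. It is thus enough to consider a candidate whose worst-case regret is below $1/2$.

Let $W$ be the vertex set of a triangulation of $\Sigma_k$ with $\ell_1$-mesh at most $\varepsilon$. Lemma A.2, applied through (5), gives a labeling $J$ with $w_{J(w)}>0$. Sperner's lemma states that, for any such labeling, some simplex of the triangulation carries all $k$ labels. Call its vertices $w^1,\dots,w^k$, with $J(w^i)=i$.

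Let $a_i,b_i$ be the partial sums of $w=w^1$. Then $a(w^i)$ and $b(w^i)$ are within $\varepsilon$ of $a_i$ and $b_i$. For $i>j$ we have $a_i+b_j\le1$, so $1-2a_ib_j>0$. Hence (3) gives $r\ge L(w,\theta)-4\varepsilon$ for every $\theta$, and so $r\ge\rho_k-4\varepsilon$. Let $\varepsilon\to0$.

The bounds for $k=K$ follow from the upper bound and the inclusion $\mathcal P_{K,K-1}\subset\mathcal P_{K,K}$. ∎

**Real outcomes.** Both arguments apply verbatim to conditional laws with at most $k$ support points, and (5) is not needed. This gives the price $\rho_k$. For arbitrary laws, the constant score and Theorem 2.2 give the price $1/2$.

To obtain densities, take $I=(0,\infty)$ and add independent uniform noise on $(0,1)$ to every roll. Let $f$ be the candidate evaluated at the smoothed law. In Step 1, draw $u_i$ from $(3i,3i+1)$ and keep the sides of the boxes inside these intervals. The noise changes no comparison between different cells, so (4) and all its consequences still hold. ∎

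## C PROOF OF THEOREM 2.2

Monotonicity follows from Theorem 2.1 and the inclusion of the task classes. Put $t_p=\theta_1+\dots+\theta_p$ and $t_0=0$. Expanding $a$ and $b$ gives

$$Q(w,\theta):=\sum_{i,j}\theta_i\theta_ja_{\max(i,j)}b_{\min(i,j)}=\sum_{q\le p}w_qw_p(t_p-t_{q-1})^2.\tag{6}$$

We always have $L\ge1-2Q$, with equality if $a_jb_j\le1/2$ for all $j$.

### C.1 Two and three labels

Let $k=2$. For $w=(\frac12,\frac12)$ we get $L=\theta_1\theta_2\le1/4$. For any $w$ and $\theta=(\frac12,\frac12)$ we get $L\ge\frac12(1-2w_1w_2)\ge1/4$. So $\rho_2=1/4$, which also settles the case $m=1$.

Let $k=3$, $\theta=(\frac14,\frac12,\frac14)$ and $h=w_1+w_3$. Then

$$16Q=h^2+14w_1w_3+9hw_2+4w_2^2\le\tfrac92(h+w_2)^2=\tfrac92,$$

so $\rho_3\ge7/16$.

Next take $w=(0.44,0.12,0.44)$, for which $L=1-2Q$. By (6), $Q$ is convex in $\theta$, and it is invariant under reversing $\theta$. It is therefore minimized at some $\theta=(u,1-2u,u)$, where

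$$Q=0.5504u^2-0.2688u+0.3136\ge0.28078.$$

Thus $\rho_3\le0.4385$.

### C.2 Lower bounds on $\rho_k$

Put $e_p=t_p^2+(1-t_{p-1})^2-1$. For $q\le p$ we have $0\le t_p-t_{q-1}\le t_p(1-t_{q-1})$. By (6) and the AM–GM inequality, every $w$ satisfies

$$Q\le\Big(\sum_pw_pt_p^2\Big)\Big(\sum_qw_q(1-t_{q-1})^2\Big)\le\tfrac14\big(1+\max_pe_p\big)^2.$$

We choose $t$ with $t_{k-p}=1-t_p$, so that $e_{k+1-p}=e_p$. If $e_p\le0$ for $1<p<k$, then $\max_pe_p=t_1^2$, and

$$\rho_k\ge\tfrac12-t_1^2-\tfrac12t_1^4.\tag{7}$$

For $k=2m$, take $t_m=1/2$ and $t_{p-1}=t_p^2$ for $2\le p\le m$. For these $p$, $e_p=t_{p-1}^2-t_{p-1}\le0$. Since $t_1^2=2^{-2^m}$, (7) gives $1/2-\rho_{2m}\le2\cdot2^{-2^m}$.

For $k=9$, take $(t_1,\dots,t_4)=(8\cdot10^{-7},\,0.0012,\,0.047,\,0.3)$. Substitution shows that $e_2,\dots,e_5<0$, and (7) gives $\rho_9>1/2-10^{-12}$.

### C.3 Upper bound on $\rho_{2m}$

Let $m\ge2$ and $k=2m$. Define $c_0=1$ and $c_{i+1}=2^{i+5}c_i^2$, so that $\log_2c_i=6\cdot2^i-i-6$. Set

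$$w_{m-i}=w_{m+1+i}=\delta c_i\qquad(0\le i<m),$$

where $\delta$ normalizes the sum to $1$. Since $b_m=a_{m+1}=1/2$, every $a_jb_j$ is at most $1/2$, and $L=1-2Q$.

The inner weights have total $\sigma=1-2w_1\le4\delta c_{m-2}$. Since $c_{m-1}\ge32c_{m-2}^2$, we get $\sigma^2\le\delta w_1/2$ and $\sigma\le w_1/8$. In particular $w_1\ge1/4$.

Keeping only the terms of (6) with $q=1$ or $p=k$ gives

$$Q\ge w_1^2+w_1\sum_{p=1}^{k-1}\big[w_pt_p^2+w_{p+1}(1-t_p)^2\big]\ge w_1^2+w_1\sum_{p=1}^{k-1}\frac{w_pw_{p+1}}{w_p+w_{p+1}}.$$

In the last sum, the term $p=m$ equals $\delta/2$. Each term with $p<m$ is at least $w_{p+1}-w_{p+1}^2/w_p$, and

$$\sum_{p<m}w_{p+1}=\frac\sigma2,\qquad\sum_{p<m}\frac{w_{p+1}^2}{w_p}=\delta\sum_{i=0}^{m-2}2^{-i-5}\le\frac\delta{16}.$$

By symmetry, the whole sum is at least $\sigma+3\delta/8$. Using $w_1(w_1+\sigma)=(1-\sigma^2)/4$, we obtain

$$Q\ge\frac{1-\sigma^2}4+\frac{3\delta w_1}8\ge\frac14+\frac{\delta w_1}4.$$

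Therefore

$$\tfrac12-\rho_{2m}\ge\frac{\delta w_1}2=\frac{w_1^2}{2c_{m-1}}\ge\frac1{32c_{m-1}}=2^{m-3\cdot2^m}.\qquad∎$$

## D PROOF OF THEOREM 2.4

We use the following fact here and in Appendix E. If $u,u'$ are i.i.d. in $[0,1]$ with distribution function $G$, then

$$E|u-u'|=2\int_0^1G(1-G)\le\tfrac12.\tag{8}$$

### D.1 The regret of $\varphi$

We first show that, for every $\tau\in(0,1]$ and every task in $\mathcal N_{K,\tau}$,

$$\operatorname{Reg}(\varphi)\le(\tfrac12-\tau)_++(\tfrac12-\tau^2)_+.\tag{9}$$

Put $\eta=1-\tau$, and write $P(\Delta<\varphi(\mathbf x)\mid\mathbf x)=\eta u(\mathbf x)$ with $u(\mathbf x)\in[0,1]$. Lemma A.1 applies with $a=1-\eta u$ and $b=\tau+\eta u$. For $u\ge u'$ and $h=u-u'$, the smaller of the two products in that lemma is

$$(1-\eta u)(\tau+\eta u')=\tau(1-\eta h)+\eta^2u'(1-u)\ge(1-h)\tau+h\tau^2.$$

By convexity, the integrand in Lemma A.1 is at most $(1-h)(1-2\tau)_++h(1-2\tau^2)_+$. This is affine and nondecreasing in $h$, so (8) gives (9).

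### D.2 Main proof

**Part 1.** The upper bound is (9). For the lower bound, use (5) with $k=2$. Let $W$ be a grid on the two segments $w_1\in[0,1-\tau]$ and $w_1\in[\tau,1]$ of $\Sigma_2$, with step at most $\varepsilon$ and containing all endpoints. The resulting tasks lie in $\mathcal N_{K,\tau}$.

We may assume $r<1/2$. Lemma A.2 then gives a labeling with $J(1,0)=1$ and $J(0,1)=2$. We apply (3) with $\theta=(\frac12,\frac12)$ in two cases.

- Suppose two neighbors $w^1,w^2$ on one segment have labels $1$ and $2$. Then $a(w^2)b(w^1)=w^2_2w^1_1\le1/4+\varepsilon$. Hence $r\ge1/4-\varepsilon\ge1/2-\tau^2-\varepsilon$.
- Otherwise, $w^1=(\tau,1-\tau)$ has label $1$ and $w^2=(1-\tau,\tau)$ has label $2$. Then $a(w^2)b(w^1)=\tau^2$, and $r\ge1/2-\tau^2$.

Let $\varepsilon\to0$.

**Part 2.** By the proof of Lemma A.1 with $a=b=\tau$, almost surely $M$ has the sign of $\varphi(X)-\varphi(X')$ and $2\tau^2-1\le|M|\le1$. By (2), $\varphi$ is optimal and

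$$\operatorname{Reg}(s)=\tfrac12E\Big[\big(1-\operatorname{sgn}(S-S')\operatorname{sgn}(\varphi(X)-\varphi(X'))\big)|M|\Big].$$

Both inequalities follow.

**Part 3.** Since $\mathcal P_{K,k}\subset\mathcal N_{K,1/k}$, the upper bound is (9). For the lower bound, take $w^1,w^2\in\Sigma_k$ with unique modes at $1$ and $k$ respectively. Under (5), $\varphi(w,z)=z_{J(w)}$, where $J(w)$ is the mode of $w$.

Here $a(w^1)=b(w^2)=1$. As both vectors tend to the uniform one, $b(w^1)$ and $a(w^2)$ tend to $1/k$. With $\theta=(\frac12,\frac12)$, the right side of (3) tends to

$$\tfrac12(1-2/k)+\tfrac12(1-2/k^2)=1-1/k-1/k^2.\qquad∎$$

## E PROOF OF THEOREM 2.5

**Lower bound.** Let $k=K-1$, let $W$ contain only the uniform vector, and let $I=\big(1-\frac1k,\,1-\frac{1-\varepsilon}k\big)$. To a die with faces $z$, associate

$$\hat{\boldsymbol\pi}=\boldsymbol\pi=\Big(1-z_1,\dots,1-z_k,\ 1-\sum_j(1-z_j)\Big).$$

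Each coordinate is a nonconstant affine function of $z$. Every population therefore gives an atomless $\Delta$, and hence a task in $\mathcal I_K$.

The label law is within $\varepsilon$ in total variation of the uniform law on the first $k$ classes. Passing from the population to the task thus changes $M$ by at most $4\varepsilon$. By (2), it changes any regret by at most $4\varepsilon$.

Apply Lemma A.2 to $f(w,z)=T(\boldsymbol\pi,\boldsymbol\pi)$. Either $r\ge1/2$, or for some $j$,

$$r\ge1-\frac{2j(k+1-j)}{k^2}\ge1-\frac{(k+1)^2}{2k^2}.$$

The last expression is below $1/2$, so it bounds $r$ in both cases. Let $\varepsilon\to0$.

**Upper bound.** The lower conditional median $s(\mathbf x)$ is the gap of a plausible label $y$. Both $A=P(\Delta\ge s\mid\mathbf x)$ and $B=P(\Delta\le s\mid\mathbf x)$ are at least $1/2$.

Since the model is perfect, $A$ is the total mass of the labels no more probable than $y$. Hence $\pi_y\ge\mu:=1/(2K)$, and $A+B\ge1+\mu$. With $u=\min\{1,(B-\frac12)/\mu\}$, Lemma A.1 applies to $a=\frac12+\mu(1-u)$ and $b=\frac12+\mu u$.

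Both products in that lemma are at least $\frac14+\frac\mu2(1-|u-u'|)$. By (8),

$$\operatorname{Reg}(s)\le\tfrac12-\mu\big(1-E|u-u'|\big)\le\tfrac12-\tfrac1{4K}.\qquad∎$$

## F PROOF OF LEMMA 3.1

Put $\beta(X)=E[F(\Delta)\mid X]$. For a score $s$, let $V$ be the uniform rank of $s(X)$, with ties broken independently at random. The Kendall coefficient of $(V,\Delta)$ is $\kappa_s=2C(s)-1$. Its Spearman coefficient is $\varrho_s=12E[V\beta(X)]-3$.

The rearrangement inequality gives $\varrho_s\le\varrho_\beta$. Daniels (1950) proved that $|3\kappa-2\varrho|\le1$ for any pair of variables with continuous marginals. Hence $\kappa_s-\kappa_\beta\le2/3$ for every $s$, and $\operatorname{Reg}(\beta)\le1/3$.

For the gap of a fresh label, $E[\operatorname{sgn}(S-S')\mid X,X']=M$. By (2), its regret is at most $\frac12E[|M|-M^2]\le1/8$. ∎
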